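# Invariant Factors Under Heavy-Tailed Confounding: How Far Kullback-Leibler Regression Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback-Leibler (KL) regression recovers a confounded causal vector from covariance shifts across environments. It identifies this vector with two moments, but the known error rates for such methods require at least four. We find the optimal rate in between. Consider $E$ environments with $n$ samples each, $D$ covariates, a bounded causal vector and covariance diversity $\kappa$. Suppose that all one-dimensional projections of the noises and the confounder have bounded $p$-th moments, where $2<p\le4$, and that $n/D$ exceeds a constant depending on $p,E,\kappa$. Up to universal constants, the minimax error is $\kappa^{-1}(D/nE)^{\alpha}$. The exponent is $\alpha=1-2/p$ if the covariate noise, the response noise and the confounder are uncorrelated, $\alpha=p/(p+4)$ if they are pairwise independent, and $\alpha=1/2$ if they are mutually independent. A polynomial-time estimator, tuned to the class, attains each rate. In contrast, for fixed $E$, no function of the empirical means and covariances beats the exponent $1-2/p$, even under mutual independence. In fixed dimension, with pairwise independence and only uniformly integrable squares, the optimal exponent is $1/3$.

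## 1 Introduction

Data from several environments can reveal a causal effect that is confounded in each of them. If the environments change the noise of the covariates and of the response but leave the confounder alone, then the covariance between the covariates and the causal residual is invariant. Gimenez and Zou (2020) turn this fact into KL regression, a closed-form function of the empirical covariance matrices.

An attractive feature of their result is that identification needs only finite variances. Their error analysis, however, is Gaussian. They leave the non-Gaussian case open, and they observe some instability in simulations with Student noise of low degrees of freedom. This raises the question of whether heavy tails hurt the method or the problem itself.

The answer depends on an assumption that KL regression never uses. Its authors take the two noises and the confounder to be *pairwise independent*, while their identification argument only needs them to be uncorrelated. They also interpret their model through independent shift interventions, which leads to mutual independence. These three assumptions give the same covariance equations. We show that below four moments they give three different minimax rates.

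**Our Contributions.** Under the moment, diversity and sample size conditions of Section 2, we determine the three rates, including their dependence on the dimension, the number of environments and the diversity, with no logarithmic factors (Proposition 1). We prove that reducing the data to empirical covariances costs a power of $n$ under either form of independence when $p<4$ (Proposition 2). Section 3 removes this loss with an estimator based on the characteristic function of the residual. It also gives a cube-root rate in fixed dimension under pairwise independence and two moments (Proposition 5). Section 4 constructs the hard instances. In the main one, both noises are exactly Gaussian and independent of each other, and a three-way interaction with rare values of the confounder hides the causal effect.

## 2 Heavy-Tailed Confounding in Structural Equation Models

### 2.1 Three Models of Environments

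Solving the structural equations of Gimenez and Zou (2020, equation 3) for the covariates gives, in environment $e\in[E]$,

$$X_e=\xi_e+U\in\mathbb R^D,\qquad Y_e=\beta^{*T}X_e+V+\zeta_e. \tag{1}$$

In their notation, $\xi_e=(I-B_{XX})^{-1}\epsilon_{e,X}$ and $\zeta_e=\epsilon_{e,Y}$ are the noises. The confounding terms are $U=(I-B_{XX})^{-1}B_{XH}H$ and $V=\eta_0^TH$. Conversely, (1) is such a model with $B_{XX}=0$ and $H=(U,V)$. The law of $(U,V)$ is the same in all environments, and the number of latent variables is unrestricted.

We observe $n$ independent copies of $(X_e,Y_e)$ in each environment, independently across environments. Write $\Sigma_e=\operatorname{Cov}(X_e)$ and $\Delta_e=\Sigma_e-E^{-1}\sum_f\Sigma_f$. Fix $E\ge2$ and $0<\kappa\le1/4$, and assume:

* **(A1) Moments.** All variables are centered and $\|\beta^*\|\le1$. For every unit vector $w$, the $L^p$ norms of $w^T\xi_e$, $w^TU$, $\zeta_e$ and $V$ are at most $10$.
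* **(A2) Diversity.** $G:=E^{-1}\sum_e\Delta_e^2\succeq\kappa^2I$.

Assumption (A2) quantifies the invertibility of the matrix $S_\beta$ in KL regression. Indeed, suppose that the joint covariances are nonsingular, and let $\sigma_e^2$ be the least squares residual variances. Then

$$h^TGh=\min_\eta\frac1E\sum_e\|\Sigma_eh-\eta\|^2,\qquad h^T\Big(\sum_e\frac{\Sigma_e^{-1}}{\sigma_e^2}\Big)^{-1}S_\beta h=\min_\eta\sum_e\frac{\|\Sigma_e^{-1/2}(\Sigma_eh-\eta)\|^2}{\sigma_e^2},$$

so $G$ and $S_\beta$ have the same kernel.

Let $\mathcal P_{\rm unc}\supset\mathcal P_{\rm pair}\supset\mathcal P_{\rm mut}$ be the classes of models satisfying (A1) and (A2) in which, in every environment, the three blocks $\xi_e$, $\zeta_e$ and $(U,V)$ are respectively uncorrelated, pairwise independent, or mutually independent. The middle class is the stated independence assumption of Gimenez and Zou, imposed in each environment. Their shift interventions fall in the smallest class when the shifts of $X$ and $Y$ are independent of each other and of a common baseline, because the baseline noise can then be absorbed into $(U,V)$.

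**Table 1.** Error exponents for $2<p\le4$.

| Class | Minimax exponent $\alpha$ | At $p=3$ | As $p\downarrow2$ | KL regression (fixed $D,E$) |
|---|---|---|---|---|
| $\mathcal P_{\rm unc}$ | $1-2/p$ | $1/3$ | $0$ | $1-2/p$ |
| $\mathcal P_{\rm pair}$ | $p/(p+4)$ | $3/7$ | $1/3$ | $1-2/p$ |
| $\mathcal P_{\rm mut}$ | $1/2$ | $1/2$ | $1/2$ | $1-2/p$ |

**Related Literature.** Identification through changing variances goes back at least to Rigobon (2003) and Lewbel (2012). The closest guarantees to ours are root-$n$ results. They hold for KL regression with Gaussian noise (Gimenez and Zou, 2020, Proposition 4), for the Causal Dantzig with four moments (Rothenhäusler et al., 2019, Theorem 1), and for its generalization when the products of covariates and residuals have finite variance (Long et al., 2023).

Kivva et al. (2025) go beyond covariances but assume that all moments are finite. Rathod et al. (2026) study lower bounds for covariance-based graph recovery under Student noise with more than four degrees of freedom, where the penalty is a constant factor. Bodik and Thams (2026) use extreme treatment values for deconfounding, which is a different source of identification.

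The exponent $1-2/p$ is familiar from estimating means and covariances under heavy tails (Devroye et al., 2016; Tikhomirov, 2018). Derivatives of log-characteristic functions have replaced covariances in source separation (Yeredor, 2000; see also Chen and Bickel, 2005) and in errors-in-variables regression (Ben-Moshe, 2021). Combining several frequencies to cancel a bias is Richardson extrapolation, used in a related way by Jacod and Todorov (2014). We borrow these ideas. To our knowledge, the exponent $p/(p+4)$ and the separations proved here are new.

### 2.2 Minimax Rates for the Three Models

Put $\tau=D/(nE)$. Throughout, $c$ and $C$ denote positive universal constants. The minimax error over a class $\mathcal P$ is

$$\mathcal R(\mathcal P)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}P\big(\|\hat\beta-\beta^*\|>r\big)\le\tfrac1{10}\Big\}.$$

**Proposition 1.** *Let $2<p\le4$. There is $L=L(p,E,\kappa)$ such that, for all $D\ge1$ and $n\ge LD$, each of the three classes satisfies*

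$$\frac c\kappa\,\tau^\alpha\le\mathcal R(\mathcal P)\le\frac C\kappa\,\tau^\alpha,$$

*with $\alpha$ as in Table 1. The lower bounds hold even if the law of $\zeta_e$ does not depend on $e$.*

The upper bounds follow from Proposition 4. The lower bounds are proved in Appendix A.4.

Call an estimator *covariance-based* if it is a function of the empirical means and covariance matrices of $(X_e,Y_e)$, $e\in[E]$. This covers KL regression and the Causal Dantzig, as well as their penalized versions with any penalty chosen from these statistics. Let $\mathcal R^{\rm cov}$ be the minimax error over such estimators.

**Proposition 2.** *Let $2<p\le4$. There is $L=L(p,E,\kappa)$ such that, for all $D\ge1$ and $n\ge LD$,*

$$\mathcal R^{\rm cov}(\mathcal P_{\rm mut})\ \ge\ \frac c\kappa\sqrt{\frac D{nE}}\,\Big(\frac n{D+\log E}\Big)^{2/p-1/2}.$$

The proof is in Appendix A.5. For fixed $E$ and $\kappa$, the bound has order $(D/n)^{1-2/p}$.

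KL regression attains this order for fixed $D$ and $E$ whenever the joint covariances are uniformly nonsingular, as they are in all our hard instances. To see this, recall that $\mathbb E|\sum_iZ_i|^q\le2\sum_i\mathbb E|Z_i|^q$ for independent centered variables and $1\le q\le2$ (von Bahr and Esseen, 1965). With $q=p/2$, the empirical covariances have error $O_P(n^{-(1-2/p)})$. The closed form of KL regression is smooth in these matrices and equals $\beta^*$ at their population values. Any improvement of its exponent must therefore use both a stronger assumption than uncorrelatedness and more of the data than the covariances.

## 3 Characteristic Function Regression

### 3.1 General Framework

We first pair up the observations in each environment and replace each pair $(Z,Z')$ by $(Z-Z')/\sqrt2$. This preserves (1), the covariances and the type of independence. It multiplies the moment bounds by at most $\sqrt2$, and it makes each of $\xi_e$, $\zeta_e$ and $(U,V)$ symmetric. This section and its proofs refer to the symmetrized data.

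For a candidate $b$, put $R_b=Y_e-b^TX_e$. KL regression rests on the identity

$$\mathbb E[X_eR_b]=\Sigma_e(\beta^*-b)+\eta^*,\qquad\eta^*=\mathbb E[UV].$$

Its left side is $-\frac12\nabla_b\operatorname{Var}(R_b)$. We replace the variance by $-2s^{-2}\log\mathbb E\cos(sR_b)$, which is also additive over mutually independent symmetric summands. For a frequency $s>0$, define

$$m_e(b,s)=\frac{\mathbb E[X_e\sin(sR_b)]}{s\,\mathbb E\cos(sR_b)},\qquad M_e(b,s)=\frac43m_e(b,s)-\frac13m_e(b,2s).$$

Estimating $M_e$ from $\ell$ samples will have variance $O(s^{p-4}/\ell)$ in each direction. Its bias is where the three classes differ.

**Proposition 3.** *There is a universal $s_0>0$ with the following property. Let $2\le p\le4$, $0<s\le s_0$, $\|b\|\le1$ and $h=\beta^*-b$. Then there is a vector $\eta(b,s)$, not depending on $e$, such that*

$$\|M_e(b,s)-\Sigma_eh-\eta(b,s)\|\le C\,B(s,h),\qquad B(s,h)=\begin{cases}s^{p-2}&\text{on }\mathcal P_{\rm unc},\\ s^p+s^{p-2}\|h\|&\text{on }\mathcal P_{\rm pair},\\ s^{p-2}\|h\|^{p-1}&\text{on }\mathcal P_{\rm mut}.\end{cases}$$

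We prove this in Appendix A.1. At $b=\beta^*$, pairwise independence gains two powers of $s$, and mutual independence removes the bias entirely. Balancing bias and variance suggests the frequencies

$$s_*=\tau^{1/p},\qquad s_*=\tau^{1/(p+4)},\qquad s_*=s_0 \tag{2}$$

for the three classes, respectively.

### 3.2 An Estimator for the Three Models

Let $\mathsf A$ be the $DE\times D$ matrix obtained by stacking the blocks $\Delta_e/\sqrt E$, so that $\mathsf A^T\mathsf A=G$. One step of the estimator, from a point $b$ and at frequency $s$, uses two fresh batches of size $\ell$ from each environment.

1. From the first batch, compute $\hat\Sigma_e=\ell^{-1}\sum_iX_{e,i}X_{e,i}^T\mathbf 1\{\|X_{e,i}\|^2\le\sqrt{D\ell}\}$ and the corresponding matrix $\hat{\mathsf A}$. Set its singular values below $\kappa/2$ to zero, and let $W$ be the pseudoinverse of the result.
2. From the second batch, compute $\hat M_e(b,s)$ by replacing expectations with averages, raising any average cosine below $1/2$ to $1/2$. Stack the vectors $\hat M_e(b,s)/\sqrt E$ into $y$.
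3. Replace $b$ by the projection of $b+Wy$ onto the unit ball.

Start at $b=0$ and take one step at frequency $\tau^{1/p}$. Then take $k_0+1$ steps at frequency $s_*$, where $k_0=\lceil8/(p-2)^2\rceil$. The last step uses half of the data, and the other steps share the rest equally. Call the output $\hat\beta$. Computing it takes $O(nED^2)$ arithmetic operations and $k_0+2$ eigendecompositions of $D\times D$ matrices.

**Proposition 4.** *Fix $2<p\le4$, $E$, $\kappa$ and $t\ge1$. For each class, with $s_*$ as in (2), and along any sequence with $D/n\to0$,*

$$\limsup\ \sup_{P\in\mathcal P}P\big(\|\hat\beta-\beta^*\|>Ct\,\kappa^{-1}\tau^\alpha\big)\le t^{-2}.$$

The proof is in Appendix A.2. Taking $t=4$ gives the upper bounds of Proposition 1.

### 3.3 Estimation with Only Two Moments

We now return to the original assumptions of KL regression, namely pairwise independence and finite variances. Call a family of models *admissible* if it lies in $\mathcal P_{\rm pair}$ with $p=2$ and the variables $\|X_e\|^2+Y_e^2$ are uniformly integrable over it. Every single model in that class forms an admissible family.

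**Proposition 5.** *Fix $D$, $E$ and $\kappa$. Compute $\hat M_e$ from all the symmetrized data at frequency $s=n^{-1/6}$, and let $\tilde\beta$ minimize*

$$\min_\eta\sum_e\|\hat M_e(b,s)-\eta\|^2$$

*over $\|b\|\le1$. Then $\|\tilde\beta-\beta^*\|=O_P(n^{-1/3})$ uniformly over each admissible family.*

*For every $\alpha>1/3$, there is an admissible family on which no estimator has uniform error $O_P(n^{-\alpha})$. For covariance-based estimators, this is true for every $\alpha>0$.*

We prove this in Appendix A.3.

## 4 Hard Instances

### 4.1 A Gaussian Template

Let $t_e=2\kappa$ in $\lfloor E/2\rfloor$ environments and $t_e=-2\kappa$ in the others. Then $|t_e|\le1/2$, and the empirical variance of the $t_e$ is at least $32\kappa^2/9$. The hypotheses are

$$\beta^*=rv,\qquad v\in\{\pm D^{-1/2}\}^D,\qquad r\le1/2.$$

Put $\theta=2\kappa r$. Let $S\ge0$ be a random scale with $\mathbb ES^p\le8$. Independently of each other and of $(S,\xi_e,\zeta_e)$, draw

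$$N\sim\mathcal N(0,I_{D+1}),\qquad F\sim\mathcal N\left(0,\begin{pmatrix}I&-rv\\-rv^T&1\end{pmatrix}\right).$$

Define the confounder by $(U,\ rv^TU+V)=F+SN$. Its law does not depend on $e$. It satisfies (A1), because its projections have $L^p$ norm at most $\frac32\cdot3^{1/4}(1+\sqrt8)<10$. The observation is

$$(X_e,Y_e)=(\xi_e,\ rv^T\xi_e+\zeta_e)+F+SN. \tag{3}$$

We use two jointly Gaussian laws for the noises. Both have marginals $\xi_e\sim\mathcal N(0,(1+t_e)I)$ and $\zeta_e\sim\mathcal N(0,1)$, which give (A2). Write

$$\Gamma_e^\pm(z)=\mathcal N\left(0,\begin{pmatrix}(2+t_e)I&z\\z^T&2+(1\pm t_e)r^2\end{pmatrix}\right).$$

* Under the **product law**, $\xi_e$ and $\zeta_e$ are independent. With $S=0$, the observation (3) has law $\Gamma_e^+(t_erv)$.
* Under the **masking law**, $\operatorname{Cov}(\xi_e,\zeta_e)=-t_erv$. With $S=0$, it has law $\Gamma_e^-(0)$, which does not depend on $v$.

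The masking law violates all three models. The hard instances use it, or a close approximation, most of the time, and repair the violation on a rare event.

### 4.2 Masking Under Pairwise Independence

The idea is as follows. On an event of probability about $\theta$, the confounder may have size $T=\theta^{-1/p}$. On this event we give the noises a dependence of constant strength that cancels the masking correlation. The large confounder obscures this dependence, so one observation carries information only of order $\theta T^{-4}=\theta^{1+4/p}$.

To obtain exact independence without losing a logarithm, we use several scales. Each carries a density perturbation that preserves marginals, in the manner of Sarmanov (1966). Let $\theta$ be below a small universal constant, and put

$$x=\frac{v^T\xi_e}{\sqrt{1+t_e}},\qquad\rho_e=-\frac{t_er}{\sqrt{1+t_e}},\qquad|\rho_e|\le2\theta.$$

Let $J$ be the largest integer with $2^J\le\theta^{-1/4}$. Set $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. For $0\le j\le J$, define

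$$g_j=x\zeta_e\,\mathbf 1\{|x\zeta_e|\in I_j\},\qquad\pi_j=4\theta\,2^j,\qquad T_j=\theta^{-1/p}2^{-j}.$$

Take $S=T_j$ with probability $\pi_j$, and $S=0$ with the remaining probability $\pi_*\ge1-8\theta^{3/4}$. Then $\mathbb ES^p=4\sum_j2^{-j(p-1)}\le8$. Given $S$, let the noises have the following density with respect to the product law:

$$f_*=1+\rho_e\sum_{j=0}^Jg_j\quad\text{if }S=0,\qquad\qquad f_j=1-\frac{\pi_*\rho_e}{\pi_j}\,g_j\quad\text{if }S=T_j. \tag{4}$$

These functions are positive, since $|f_*-1|\le2\theta^{3/4}$ and $|f_j-1|\le1/2$.

Each $g_j$ is odd in $\xi_e$ and odd in $\zeta_e$. Hence each noise keeps its Gaussian marginal given $S$, and is independent of the confounder. Moreover $\pi_*f_*+\sum_j\pi_jf_j=1$, so the two noises are independent of each other. The model therefore belongs to $\mathcal P_{\rm pair}$.

## 5 Discussion

In fixed dimension, KL regression has the optimal exponent if one assumes only uncorrelatedness, or if one may only use covariances. Under the pairwise independence that its authors assume, the exponent can be raised from $1-2/p$ to $p/(p+4)$ and no further. Under independent shift interventions, the parametric rate is available for every $p>2$.

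The estimator of Section 3.2 needs $p$, $\kappa$ and the class as inputs. We have not optimized the threshold $L$, and our guarantees are at a fixed confidence level. Adaptive tuning, and a sparse version for $n<D$, remain open.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

We drop the index $e$. In this proof $O(\cdot)$ hides universal constants, and vectors are bounded by testing them against a unit vector $w$. Write $R=V+\zeta$, so that $R_b=R+h^TX$, and put

$$a(b,s)=s^{-1}\mathbb E[X\sin(sR_b)],\qquad\phi(b,s)=\mathbb E\cos(sR_b).$$

By (A1), $a=O(1)$ and $\phi=1+O(s^2)$. Choose $s_0\le1/2$ so that, for $s\le2s_0$, the mean cosines of $sR_b$, $sh^T\xi$, $s(V+h^TU)$ and $s\zeta$ are all at least $3/4$. For $2\le p\le4$ and real $u$,

$$|\sin u-u|\le2|u|^{p-1},\qquad1-\cos u\le2|u|^{p-2},\qquad\sin^2u\le|u|^{p-2}. \tag{5}$$

**Uncorrelated case.** By (5) and Hölder's inequality, $a(b,s)=\mathbb E[XR_b]+O(s^{p-2})$. Since $s^2\le s^{p-2}$, we get $m(b,s)=\Sigma h+\eta^*+O(s^{p-2})$. The same then holds for $M$.

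**Mutually independent case.** The residual $R_b$ is the sum of the independent symmetric variables $h^T\xi$, $V+h^TU$ and $\zeta$. Factoring its characteristic function gives

$$m(b,s)=\frac{\mathbb E[\xi\sin(sh^T\xi)]}{s\,\mathbb E\cos(sh^T\xi)}+\frac{\mathbb E[U\sin(s(V+h^TU))]}{s\,\mathbb E\cos(s(V+h^TU))}.$$

The second term does not depend on $e$. By (5), and since $\|h\|\le2$, the first equals $\operatorname{Cov}(\xi)h+O(s^{p-2}\|h\|^{p-1})$. Finally, $\operatorname{Cov}(\xi)=\Sigma-\operatorname{Cov}(U)$, and $\operatorname{Cov}(U)$ does not depend on $e$.

**Pairwise independent case.** Let $\psi$ be bounded and smooth, with $\psi(0)=0$ and $|\psi'(u)-1|\le\lambda|u|^q$ for some $2\le q\le p$. We claim that

$$\|\mathbb E[\xi\,\psi(V+\zeta)]\|\le C\lambda. \tag{6}$$

For $|u|\le|z|$, we have

$$|\psi(u+z)-\psi(u)-\psi(z)|=\Big|\int_0^u\big(\psi'(z+t)-\psi'(t)\big)\,dt\Big|\le17\lambda|u||z|^q.$$

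Pairwise independence gives $\mathbb E[\xi\psi(V)]=\mathbb E[\xi\psi(\zeta)]=0$. Therefore

$$\begin{aligned}|\mathbb E[w^T\xi\,\psi(V+\zeta)]|&\le17\lambda\,\mathbb E\big[|w^T\xi|\,(|\zeta||V|^q+|V||\zeta|^q)\big]\\&\le\tfrac{17}2\lambda\,\mathbb E\big[((w^T\xi)^2+\zeta^2)|V|^q+((w^T\xi)^2+V^2)|\zeta|^q\big].\end{aligned}$$

Each term in the last expectation involves only two blocks, so it factors and is bounded by (A1). This proves (6).

Because $\zeta$ is symmetric and independent of $(U,V)$,

$$m(\beta^*,s)=\frac{\mathbb E[U\sin(sV)]}{s\,\mathbb E\cos(sV)}+\frac{d(s)}{\phi(\beta^*,s)},\qquad d(s)=s^{-1}\mathbb E[\xi\sin(sR)].$$

The first term does not depend on $e$. Applying (6) with $q=2$ gives $d(s)=O(s^2)$, so the second term is $d(s)+O(s^4)$. Next,

$$\tfrac43d(s)-\tfrac13d(2s)=\mathbb E[\xi\,\psi_s(R)],\qquad\psi_s(u)=\frac{8\sin(su)-\sin(2su)}{6s}.$$

Here $|\psi_s'(u)-1|=\frac23(1-\cos su)^2\le3|su|^p$. By (6) with $q=p$, the vector $M(\beta^*,s)$ is within $O(s^p)$ of a vector that does not depend on $e$.

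It remains to move from $\beta^*$ to $b$. By (5) and Hölder's inequality,

$$a(b,s)-a(\beta^*,s)=\int_0^1\mathbb E\big[XX^Th\cos(s(R+th^TX))\big]\,dt=\Sigma h+O(s^{p-2}\|h\|).$$

Also $\phi(b,s)-\phi(\beta^*,s)=O(s^2\|h\|)$. Hence $m(b,s)-m(\beta^*,s)=\Sigma h+O(s^{p-2}\|h\|)$, and the same holds for $M$. ∎

### A.2 Proof of Proposition 4

It suffices to consider an arbitrary sequence of models with $D/n\to0$. The constants in $O_P$ may depend on $p,E,\kappa$, while $C$ remains universal. Put $\gamma=1/2-1/p\le1/4$. We analyze one step conditionally on the earlier ones, so that $b$ and $h=\beta^*-b$ are fixed.

**The moment vector.** On the event $\hat\phi\ge1/2$,

$$\hat m-m=\frac\phi{\hat\phi}\,z,\qquad z=\frac{\hat a-m\hat\phi}{\phi}.$$

The vector $z$ is an average of $\ell$ independent centered terms. By (5) and Hölder's inequality, $s^{-2}\mathbb E[(w^TX)^2\sin^2(sR_b)]\le Cs^{p-4}$. Thus $\operatorname{Cov}(z)\preceq Cs^{p-4}\ell^{-1}I$. Since $\hat\phi-\phi=O_P(\ell^{-1/2})$, we obtain

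$$\hat m-m=z+o_P\big(\sqrt{Ds^{p-4}/\ell}\big). \tag{7}$$

Applying this at $s$ and $2s$, and using Proposition 3, gives

$$y=\mathsf Ah+y_0+y_1+Z+o_P\big(\sqrt{\tau s^{p-4}}\big).$$

Here $y_0$ has $E$ equal blocks and $\|y_1\|\le CB(s,h)$. The vector $Z$ is centered and independent of $W$, with $\operatorname{Cov}(Z)\preceq Cs^{p-4}(\ell E)^{-1}I$.

**The linear map.** The truncation in $\hat\Sigma_e$ removes an event of probability at most $C\sqrt{D/\ell}$. By Hölder's inequality, the bias of $\hat\Sigma_e$ has operator norm at most $C(D/\ell)^\gamma$. For a fixed unit vector $w$,

$$\mathbb E\|(\hat\Sigma_e-\mathbb E\hat\Sigma_e)w\|^2\le\ell^{-1}\sqrt{D\ell}\;\mathbb E(w^TX_e)^2\le C\sqrt{D/\ell}.$$

The blocks of $\hat{\mathsf A}-\mathsf A$ are symmetric. Consequently, both $\hat{\mathsf A}-\mathsf A$ and its transpose send every fixed unit vector to a vector of root mean square norm at most $\delta:=C(D/\ell)^\gamma$.

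Let $\Pi$ project onto the eigenvectors of $\hat G=\hat{\mathsf A}^T\hat{\mathsf A}$ with eigenvalues below $\kappa^2/4$. Then $W\hat{\mathsf A}=I-\Pi$ and $\|W\|\le2/\kappa$. Also $Wy_0=0$, because the blocks of $\hat{\mathsf A}$ sum to zero.

Put $q=\sup_{\|w\|=1}(\mathbb E\|\Pi w\|^2)^{1/2}\le1$. For a unit vector $w$, let $g=G^{-1}w$, so that $\|g\|\le\kappa^{-2}$ and $\|\mathsf Ag\|\le\kappa^{-1}$. We have

$$w=(\mathsf A-\hat{\mathsf A})^T\mathsf Ag+\hat{\mathsf A}^T(\mathsf A-\hat{\mathsf A})g+\hat Gg.$$

Apply $\Pi$, and use $\|\Pi\hat{\mathsf A}^T\|\le\kappa/2$ and $\|\Pi\hat Gg\|\le\kappa^2\|\Pi g\|/4$. This gives $q\le\delta/\kappa+\delta/(2\kappa)+q/4$, and so $q\le2\delta/\kappa$. It follows that

$$W\mathsf Ah-h=-\Pi h+W(\mathsf A-\hat{\mathsf A})h=O_P(\tau^\gamma)\|h\|.$$

**The recursion.** Projection onto the unit ball does not increase the error. The new error $h^+$ therefore satisfies

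$$\|h^+\|\le\frac C\kappa B(s,h)+\|WZ\|+o_P\big(\sqrt{\tau s^{p-4}}\big)+O_P(\tau^\gamma)\|h\|, \tag{8}$$

where $\mathbb E\|WZ\|^2\le CDs^{p-4}/(\kappa^2\ell E)$, because $W$ has rank at most $D$.

The uncorrelated bound on $B$ is valid in all three classes. By (8), the first step gives $\|h\|=O_P(\tau^\gamma)$.

At frequency $s_*$, both $\sqrt{\tau s_*^{p-4}}$ and $B(s_*,0)$ are at most $C\tau^\alpha$. Put $\gamma'=(p-2)^2/16$, which is at most each of $\gamma$, $(p-2)/(p+4)$ and $\gamma(p-2)$. As long as $\|h\|=O_P(\tau^\gamma)$, inequality (8) gives, in each class,

$$\|h^+\|\le O_P(\tau^\alpha)+O_P(\tau^{\gamma'})\|h\|.$$

Since $\alpha\ge\gamma$, the condition $\|h\|=O_P(\tau^\gamma)$ persists. Since $k_0\gamma'\ge1/2\ge\alpha$, the error after $k_0$ such steps is $O_P(\tau^\alpha)$.

In the last step $\ell\ge n/9$, so (8) becomes

$$\|\hat\beta-\beta^*\|\le C\kappa^{-1}\tau^\alpha+\|WZ\|+o_P(\tau^\alpha),\qquad\mathbb E\|WZ\|^2\le C\kappa^{-2}\tau^{2\alpha}.$$

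Markov's inequality finishes the proof. ∎

### A.3 Proof of Proposition 5

Symmetrization preserves uniform integrability. For $\|b\|\le1$,

$$1-\cos(sR_b)\le\min\{2,\ s(|Y|+\|X\|)\}.$$

Since $s\to0$, uniform integrability and the weak law of large numbers show that $-\nabla_b\hat a$, which is the empirical mean of $XX^T\cos(sR_b)$, equals $\Sigma_e+o_P(1)$. This holds uniformly in $b$ and over the family. With the same uniformity, $\hat a=O_P(1)$, $\hat\phi=1+O_P(s^2)$ and $\nabla_b\hat\phi=O_P(s^2)$. Hence $\nabla_b\hat M_e=-\Sigma_e+o_P(1)$.

Let $\Phi(b)$ stack the vectors $E^{-1/2}(\hat M_e-E^{-1}\sum_f\hat M_f)$. Then $\tilde\beta$ minimizes $\|\Phi\|$, and $\nabla\Phi=-\mathsf A+o_P(1)$ on the unit ball. With probability tending to one,

$$\tfrac\kappa2\|\tilde\beta-\beta^*\|\le\|\Phi(\tilde\beta)-\Phi(\beta^*)\|\le2\|\Phi(\beta^*)\|.$$

Proposition 3 and the derivation of (7) both apply with $p=2$. They give $\|\Phi(\beta^*)\|=O_P(s^2+s^{-1}n^{-1/2})=O_P(n^{-1/3})$.

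For the lower bounds, note that in fixed dimension the class $\mathcal P_{\rm pair}$ with any $p>2$ is admissible. Apply Propositions 1 and 2 with $p$ close enough to $2$. ∎

### A.4 Proof of the Lower Bounds in Proposition 1

We use the template of Section 4.1. Taking $L$ large ensures that $\theta$ is small and that $r=\theta/(2\kappa)\le1/2$. Revealing latent variables can only help an estimator. By Lemma 6(a), it therefore suffices to bound the KL divergence of one augmented observation, from a reference law not depending on $v$, by $\tau/100$. The conclusion is then $\mathcal R\ge\theta/(4\kappa)$.

**Mutually independent case.** Take $S=0$ and the product law. The divergence of $\Gamma_e^+(t_erv)$ from $\Gamma_e^+(0)$ is

$$-\frac12\log\Big(1-\frac{\theta^2}{(2+t_e)(2+(1+t_e)r^2)}\Big)\le\theta^2.$$

Choose $\theta=\sqrt\tau/10$.

**Uncorrelated case.** Take $S=0$, $\pi=c\tau$ and $T=\pi^{-1/p}$. With probability $1-\pi$, draw the noises from the masking law. With probability $\pi$, draw them from

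$$\mathcal N\left(0,\ T^2\begin{pmatrix}I&\operatorname{sign}(t_e)v/2\\\operatorname{sign}(t_e)v^T/2&1\end{pmatrix}\right).$$

They are uncorrelated if we set $\theta=\pi T^2/(2(1-\pi))$, which has order $\tau^{1-2/p}$. Assumption (A1) holds because $\pi T^p=1$. Assumption (A2) holds because $(1-\pi)^2\cdot32/9\ge1$.

Reveal the mixture component. In the first component, the observation has law $\Gamma_e^-(0)$. In the second, $(X_e,Y_e)/T$ is centered Gaussian, with covariance eigenvalues in $[c,C]$. This covariance differs from $(1+T^{-2})I$ only on the plane spanned by $(v,0)$ and $(0,1)$. Its divergence from $\mathcal N(0,(1+T^{-2})I)$ is thus at most $C$. The divergence per observation is at most $C\pi$, as required.

**Pairwise independent case.** Use (4) and reveal $S$. Given $S$, take as reference the law $\Gamma_e^-(0)*\mathcal N(0,S^2I)$. This is exactly the law of the observation when the noises follow the masking law.

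Write $\rho=\rho_e$ and $\zeta=\zeta_e$. The density of the masking law with respect to the product law is

$$K_\rho=(1-\rho^2)^{-1/2}\exp\Big(\frac{2\rho x\zeta-\rho^2(x^2+\zeta^2)}{2(1-\rho^2)}\Big).$$

The following norms are taken under the product law. For small $|\rho|$, the function $1/K_\rho$ and the second derivative of $K_\rho$ in $\rho$ are bounded by $Ce^{(x^2+\zeta^2)/10}$. Hence $\|1/K_\rho\|_2\le C$ and $\|K_\rho-1-\rho x\zeta\|_4\le C\theta^2$. For any density $f$, the Cauchy-Schwarz inequality gives

$$\chi^2(f\,\|\,K_\rho)=\mathbb E\frac{(f-K_\rho)^2}{K_\rho}\le C\|f-K_\rho\|_4^2. \tag{9}$$

*On the event $S=0$.* We have

$$\|x\zeta\,\mathbf 1\{|x\zeta|>2^J\}\|_4\le2^{-4J}\|(x\zeta)^5\|_4\le C\theta.$$

Thus $\|f_*-K_\rho\|_4\le C\theta^2$. By (9) and data processing, the conditional divergence of the observation is at most $C\theta^4$.

*On the event $S=T_j$.* Markov's inequality gives $P(|x\zeta|\in I_j)\le C2^{-12j}$, so $\|f_j-1\|_4\le C2^{-3j}$. Also $\|K_\rho-1\|_4\le C\theta\le C2^{-3j}$. Let $\mu_j$ be the law of (3) under $f_j$ before the term $T_jN$ is added. By (9) and data processing,

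$$\chi^2\big(\mu_j\,\|\,\Gamma_e^-(0)\big)\le C2^{-6j}.$$

The law $\mu_j$ is symmetric, because $f_j$ is unchanged when both noises change sign. By Lemma 7, after adding $T_jN$ the divergence is at most $C2^{-6j}T_j^{-4}$.

Averaging over $S$, the divergence per observation is at most

$$C\theta^4+C\sum_{j=0}^J\pi_j2^{-6j}T_j^{-4}\le C\theta^4+C\theta^{1+4/p}\sum_j2^{-j}\le C\theta^{(p+4)/p}.$$

Choose $\theta=c\tau^{p/(p+4)}$. In all three constructions, the law of $\zeta_e$ does not depend on $e$. ∎

### A.5 Proof of Proposition 2

Let $k=\lceil C_0(D+\log E)\rceil$, where $C_0$ is a large universal constant, and let $T=(n/k)^{1/p}$. Note that $T^2\le n/k$. In the template, use the product law for the noises. Independently, take $S=T$ with probability $k/n$ and $S=0$ otherwise. This model lies in $\mathcal P_{\rm mut}$. For a small universal constant $c_0\le1$, set

$$\theta^2=c_0\frac{DT^4k}{En^2}=c_0\,\tau\,(n/k)^{4/p-1}.$$

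For $L$ large, we have $r\le1/2$. We will verify the Hellinger condition of Lemma 6(b) on an event of probability at least $0.9$ that is determined by variables whose law does not depend on $v$.

**Reduction.** Reveal the scales. In each environment they divide the data into a clean group ($S=0$) and a noisy group ($S=T$), each consisting of i.i.d. centered Gaussian rows. Rotate the rows within each group so that the first row is proportional to the group mean. This does not change their law.

Reveal these two first rows, and let $\mathbf X$ and $\mathbf Y$ collect the remaining rows. Reveal $\mathbf X$ as well. The empirical mean and covariance are functions of the revealed quantities and of

$$\Psi(\mathbf Y)=(\mathbf X^T\mathbf Y,\ \|\mathbf Y\|^2).$$

Let $\mathbf X_o$ be the noisy block of $\mathbf X$, and let $k_e$ be its number of rows. The singular values of an $m\times D$ standard Gaussian matrix lie within $\sqrt D+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Combine this with Chernoff's bound and $T^2k\le n$. With probability at least $1-CEe^{-ck}\ge0.9$, every environment satisfies

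$$k/2\le k_e\le2k,\qquad s_{\min}(\mathbf X_o)\ge T\sqrt k/2,\qquad\|\mathbf X\|\le C\sqrt n.$$

The law of the scales and of $\mathbf X$ does not depend on $v$. Condition on values in this event.

**One environment.** Let $v$ and $v'$ differ in one coordinate. The two revealed rows are independent of the rest. They contribute at most $C\theta^2/D\le Cc_0/E$ to the squared Hellinger distance $d_H^2$.

Given $\mathbf X$, we have $\mathbf Y=\mu_v+\varepsilon$. On each group, $\mu_v$ equals $t_er\mathbf Xv$ times a scalar in $(0,1)$ that does not depend on $v$. The entries of $\varepsilon$ are independent centered Gaussians whose variances do not depend on $v$. These variances are at most $3$ on the clean rows and equal to some $\sigma^2\in[T^2,4T^2]$ on the noisy rows.

Put $\mu=\mu_v$ and $\delta=\mu_{v'}-\mu_v$. Let $\tilde\delta$ vanish on the clean rows and equal $\mathbf X_o(\mathbf X_o^T\mathbf X_o)^{-1}\mathbf X^T\delta$ on the noisy rows. Then $\mathbf X^T\tilde\delta=\mathbf X^T\delta$, and

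$$\|\mu\|^2\le Cn\theta^2\le\frac{Cc_0DT^2}E,\qquad\|\delta\|^2\le\frac{Cn\theta^2}D\le\frac{Cc_0T^2}E,\qquad\|\tilde\delta\|^2\le\frac{Cn^2\theta^2}{DT^2k}\le\frac{Cc_0T^2}E.$$

We compare the laws of $\Psi$ under the three means $\mu$, $\mu+\tilde\delta$ and $\mu+\delta$. Between the first two, data processing gives $d_H^2\le\|\tilde\delta\|^2/(4\sigma^2)\le Cc_0/E$.

For the last two, let $\mathcal V$ be the space of vectors that are supported on the noisy rows and orthogonal to the columns of $\mathbf X$. Its dimension is $m=k_e-D$, and $m-4\ge k/4$. The vectors $\mu$, $\delta$ and $\tilde\delta$ are orthogonal to $\mathcal V$.

Condition on the projection $\varepsilon'$ of $\varepsilon$ onto $\mathcal V^\perp$, which is independent of its projection onto $\mathcal V$. Under both means, $\mathbf X^T\mathbf Y$ is then the same constant, and $\|\mathbf Y\|^2$ is a translate of $\sigma^2\chi_m^2$. The two translations differ by

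$$u=(\delta-\tilde\delta)^T(2\mu+\delta+\tilde\delta+2\varepsilon'),\qquad\mathbb Eu^2\le\frac{Cc_0DT^4}E.$$

The location family of $\chi^2_m$ has Fisher information $1/(2(m-4))$. A translation by $u$ therefore gives $d_H^2\le u^2/(8\sigma^4(m-4))$. By convexity of $d_H^2$, the laws of $\Psi$ under the last two means satisfy $d_H^2\le Cc_0D/(Ek)\le Cc_0/E$.

**Conclusion.** By the triangle inequality and subadditivity of $d_H^2$ over independent components, the total squared distance between $v$ and $v'$ is at most $Cc_0\le1/50$. Lemma 6(b) shows that, on average over $v$, the error exceeds $r/2$ with probability at least $0.9\cdot0.2>1/10$. Since $r/2=\theta/(4\kappa)$, the result follows. ∎

### A.6 Auxiliary Lemmas

Both lemmas are standard. The first is a form of Assouad's method (Tsybakov, 2009, Chapter 2). We use the convention $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 6.** *Let $v$ be uniform on $\{\pm D^{-1/2}\}^D$, and let the data have law $P_v$. Suppose that either*

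*(a) some law $Q$ satisfies $KL(P_v\|Q)\le D/100$ for all $v$, or*

*(b) $d_H^2(P_v,P_{v'})\le1/50$ whenever $v$ and $v'$ differ in one coordinate.*

*Then every estimator satisfies $P(\|\hat\beta-rv\|>r/2)\ge0.2$.*

**Proof.** Let $\omega$ be the fraction of coordinates in which the sign of $\hat\beta$ differs from that of $v$. Then $\|\hat\beta-rv\|^2\ge r^2\omega$.

Under (a), the mutual informations $\mathcal I_j$ between $v_j$ and the data sum to at most $D/100$, because the $v_j$ are independent. By Pinsker's inequality, any guess of the $j$-th sign errs with probability at least $1/2-\sqrt{\mathcal I_j/2}$. Under (b), total variation is at most $d_H$, so each guess errs with probability at least $(1-50^{-1/2})/2$.

In both cases $\mathbb E\omega\ge0.42$. Hence $P(\omega>1/4)\ge(0.42-0.25)/0.75>0.2$. ∎

**Lemma 7.** *Let $\nu$ be a centered Gaussian law with diagonal covariance and variances in $(0,\lambda]$. If $\mu$ is symmetric about the origin, then*

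$$\chi^2\big(\mu*\mathcal N(0,T^2I)\,\big\|\,\nu*\mathcal N(0,T^2I)\big)\le\lambda^2T^{-4}\,\chi^2(\mu\|\nu).$$

**Proof.** We may assume that $f=d\mu/d\nu$ exists and is square integrable. Let $Z\sim\nu$ and $Z'=Z+TN$, with $N$ an independent standard Gaussian vector. The density ratio of the two convolutions is $\mathbb E[f(Z)\mid Z']$.

The squared correlation between $Z_i$ and $Z_i'$ satisfies $\varrho_i^2\le\lambda/T^2$. Conditional expectation sends the normalized Hermite polynomial of multi-index $(k_i)$ in $Z$ to $\prod_i\varrho_i^{k_i}$ times the corresponding polynomial in $Z'$. Since $f-1$ is centered and even, its Hermite expansion has only terms of total degree at least two. Its squared norm is therefore multiplied by at most $\max_i\varrho_i^4\le\lambda^2T^{-4}$. ∎
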